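\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Es}{E_\star}
\newcommand{\Ds}{D_\star}
\newcommand{\us}{u_\star}
\newcommand{\cs}{\chi_\star}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Mixed $p$-spin models at complex temperature]{The free energy of spherical mixed $p$-spin models at complex temperature --- Fisher zeros deep in the 1-RSB phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
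We compute the quenched free energy of spherical mixed $p$-spin models at every complex inverse-temperature $\beta$ whose real part is large enough. The mixture is assumed to be finite, not pure, free of a $2$-spin term, and strictly 1-RSB at zero temperature. All $p+(p+1)$ models with $p\geq3$ are examples. The limit is given by a replica formula of Obuchi and Takahashi, and it is not the analytic continuation of the real free energy. Consequently the zeros of the partition function fill a half-plane, real axis included, with a strictly positive density asymptotic to an explicit multiple of $N(\Re\beta)^{-3}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Sp$ be the unit sphere of $\mathbb R^N$ and let $\nu(t)=\sum_{p=3}^{P}\gamma_p^2t^p$ have at least two non-zero terms. The spherical mixed $p$-spin Hamiltonian with mixture $\nu$ is
\[
H_N(\sigma)=\sqrt N\sum_{p=3}^P\gamma_p\sum_{i_1,\dots,i_p=1}^NJ_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
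\]
where the coefficients are independent standard normal variables. Its covariance is $N\nu(\sigma\cdot\sigma')$. With $d\sigma$ the uniform probability measure, the partition function
\[
Z_N(\beta)=\int_{\Sp}e^{\beta H_N(\sigma)}d\sigma
\]
is entire in $\beta$. Its zeros are the Fisher zeros of the model, and their counting measure is $\frac1{2\pi}\Delta\log|Z_N|$.

For real $\beta$, the limit of $\frac1N\log Z_N(\beta)$ is given by the Parisi--Crisanti--Sommers formula \cite{CS,Tal,Chen}. The proofs use the positivity of the Gibbs weights, which is lost off the real axis. For the pure models, Subag \cite{Sub} obtained the free energy without that formula, from the Thouless--Anderson--Palmer (TAP) representation. His computation rests on homogeneity, thanks to which the same states dominate at all low temperatures. In a mixed model the dominant states change with $\beta$ \cite{BSZ}.

Obuchi and Takahashi \cite{OT} predicted, by the replica method, that this difference is visible in the zeros. In their solution the glassy phase of a pure model carries no density of zeros, while that of a mixed model carries a two-dimensional density, even on the real axis. We prove the prediction for mixed models at low temperature and compute the density.

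Write $\nu_0,\nu_1,\nu_2$ for $\nu(1),\nu'(1),\nu''(1)$. Let $\kappa$ be the unique solution in $(0,1)$ of
\[
\frac{\nu_0}{\nu_1}=\frac{1-\kappa}{\kappa^2}\big(-\log(1-\kappa)-\kappa\big).
\]
For a pure model, $\kappa$ would be the critical overlap $q_c$ of \cite{Sub}. Set
\[
\us=\frac{\kappa}{\sqrt{(1-\kappa)\nu_1}},\qquad\cs=\sqrt{\frac{1-\kappa}{\nu_1}},\qquad\psi(t)=\us^2\nu(t)+\kappa t+\log(1-\kappa t),
\]
so that
\begin{equation}\label{eq:star}
\nu_1\cs(\cs+\us)=1,\qquad\kappa=\frac{\us}{\us+\cs}=\nu_1\us\cs,\qquad\psi(1)=\psi'(1)=0.
\end{equation}
We assume throughout that the model is \emph{strictly 1-RSB at zero temperature}:
\begin{equation}\label{eq:S}
\psi<0\ \text{ on }(0,1)\qquad\text{and}\qquad\nu_2\cs^2<1.
\end{equation}
The second inequality says that $\psi''(1)<0$.

Condition \eqref{eq:S} is open in $(\gamma_3,\dots,\gamma_P)$. It holds whenever $(\nu'')^{-1/2}$ is strictly convex on $(0,1]$. Indeed, $\{\psi''\geq0\}$ is then an interval, and by Rolle's theorem both of its endpoints lie in $(0,1)$. In particular it holds for every mixture $\gamma_p^2t^p+\gamma_{p+1}^2t^{p+1}$, and for all mixtures close to a pure one.

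For $\lambda\in(0,1)$, $q\in\C$ and $\rho>0$, define
\begin{equation}\label{eq:P}
\begin{aligned}
\cP(\beta,\lambda,q,\rho)={}&\frac12\Re\big\{\beta^2[\nu_0-(1-\lambda)\nu(q)]\big\}+\frac\lambda2|\beta|^2\nu(\rho)\\
&+\frac12\log|1-q|+\frac1{4\lambda}\log\frac{|1-(1-\lambda)q|^2-\lambda^2\rho^2}{|1-q|^2}.
\end{aligned}
\end{equation}
This is the functional of \cite[Eq.~(42)]{OT}, written for a general mixture. We will fix constants $B$ (large), $\delta_1$ (small) and $a_0$ (large), depending only on $\nu$. Suppose that $\Re\beta\geq a_0$ and $|2\lambda\Re\beta-\us|\leq\delta_1$. By Lemma \ref{lem:crit}, the function $(q,\rho)\mapsto\cP$ then has exactly one critical point in the set
\begin{equation}\label{eq:B}
\big|\Re[\beta(1-q)]-\cs\big|\leq\frac\cs2,\qquad\big|\Im[\beta(1-q)]\big|\leq\frac B{|\beta|},\qquad\big|\rho^2-|q|^2\big|\leq\frac B{|\beta|^2}.
\end{equation}
Denote the critical value by $\cP(\beta,\lambda)$, and put
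\[
F(\beta)=\min\big\{\cP(\beta,\lambda):\ |2\lambda\Re\beta-\us|\leq\delta_1\big\}.
\]

\begin{thm}[Free energy and zeros]\label{thm:1}
Let $\nu$ be as above and assume \eqref{eq:S}. For every $\beta\in\C$ with $\Re\beta\geq a_0$,
\[
\frac1N\log|Z_N(\beta)|\longrightarrow F(\beta)\quad\text{in probability.}
\]
On the half-plane $\{\Re\beta>a_0\}$ the convergence also holds in $L^1_{\rm loc}$, in probability. Counting zeros with multiplicity,
\[
\frac1N\sum_{\beta:\,Z_N(\beta)=0}\delta_\beta\longrightarrow\frac1{2\pi}\Delta F(\beta)\,d^2\beta
\]
vaguely on that half-plane, in probability.
\end{thm}

\begin{thm}[Density of zeros]\label{thm:2}
Under the same assumptions, $F$ is real-analytic and $\Delta F>0$ on $\{\Re\beta>a_0\}$. Uniformly in $\Im\beta$,
\[
\frac1{2\pi}\Delta F(\beta)=\frac{c_\nu}{\pi(\Re\beta)^3}+O\big((\Re\beta)^{-4}\big),\qquad c_\nu=\frac{\us\cs^2}8\Big(\frac1V+\frac{\cs^2}{1-\nu_2\cs^2}\Big)^{-1},
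\]
where $V=\nu_1+\nu_2-\nu_1^2/\nu_0$.
\end{thm}

The ratio $V/\nu_0$ is the variance of the degree $p$ under the weights $\gamma_p^2/\nu_0$. Thus $c_\nu$ is positive because the model is mixed, and it tends to zero as the mixture becomes pure. Every disc around a real $\beta>a_0$ contains order $N$ zeros, although the free energy is real-analytic there.

The theorems do not cover temperatures near the critical one, the strip around the imaginary axis, or mixtures with a $2$-spin term.

\subsection{The TAP states at complex temperature}

When $\Re\beta$ is large, $Z_N(\beta)$ is essentially a sum of contributions $Z_x(\beta)$ from the wells around high local maxima $x$. Each $Z_x$ turns out to be free of zeros. It therefore defines a complex state, with a magnetization $m\in\C^N$ and two overlaps, $q=m\cdot m$ and $\rho=m\cdot\bar m$. The zeros of $Z_N$ come from interference between wells.

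The main task is to compute $\E\sum_x|Z_x(\beta)|^{2\lambda}$ and its analogue for pairs of wells. Gaussian integration by parts shows that the overlaps of the wells which dominate these sums solve the critical point equations of \eqref{eq:P}. This determines the derivative of the moments in $\Im\beta$. We integrate it starting from $\Im\beta=\infty$. There $|Z_x|$ depends only on the critical value and the Hessian determinant, so the Kac--Rice formula applies.

The second moment method then identifies $\max_x|Z_x(\beta)|$ up to a factor $e^{N^{1-c}}$. This precision is enough to exclude cancellation between the wells.

\subsection{Earlier related works}

Derrida \cite{Der} found the complex phase diagram of the random energy model. Kabluchko and Klimovsky proved it and extended it to the generalized random energy model \cite{KK1,KK2}. For mixed $p$-spin models, Bencs et al.\ \cite{Ben} controlled the zeros in the second moment regime, and \cite{ZCD} treats the high-temperature side up to the static transition.

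The closest rigorous result we know is that of Klimovsky and Nguyen \cite{KN}, who determined the whole diagram of the spherical $2$-spin model. That model is replica symmetric, and its free energy is harmonic in the glassy phase. Kent-Dobias and Kurchan \cite{KDK} argued non-rigorously that gapped extrema are protected under analytic continuation. Lemma \ref{lem:well} is a statement of this kind.

Our description of the real landscape follows known lines. The complexity was computed by Auffinger, Ben Arous and \v Cern\'y \cite{ABC,AB}. Subag \cite{SubG} and Ben Arous, Subag and Zeitouni \cite{BSZ} decomposed the low-temperature Gibbs measure into wells. Truncating a second moment by an interpolation bound on bands is an idea of Huang and Sellke \cite{HS}.

The two lemmas in the Appendix also have precedents. The first uses the tree formula of Brydges and Kennedy \cite{BK,AR} in the manner of the loop vertex expansion \cite{Riv}. The second is a crude form of Kane's strong anticoncentration \cite{Kane}.

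\section{The wells of the Hamiltonian}

We write $\beta=a+ib$, $\theta=\arg\beta$ and $\zeta=1/\beta$. By conjugation we may take $b\geq0$. The dot product is bilinear. Put $h=H_N/N$, so that
\[
h(\sigma)=N^{-1/2}J\cdot\phi(\sigma),\qquad\phi(\sigma)=(\gamma_p\sigma^{\otimes p})_p,\qquad\phi(\sigma)\cdot\phi(\sigma')=\nu(\sigma\cdot\sigma').
\]
For holomorphic $f$, let $\|f\|$ be its supremum on the ball of radius $2$ in $\C^N$.

We fix parameters in the order $K$, $B$, $s_0$, $\varepsilon$, $\delta$, $\delta_1$, $a_0$. Each is sufficiently large ($K,B,a_0$) or small (the others) in terms of its predecessors. The constants $c,C$ do not depend on $N$, $\beta$ or $a_0$, except that errors written as powers of $N$ may depend on $\beta$. We write w.h.p.\ for ``with probability tending to one''.

For a critical point $x$ of $h$ on $\Sp$, let $E_x=h(x)$ and $D_x=x\cdot\nabla h(x)$, and let $-A_x$ be the spherical Hessian. Let $\ell(D)=\int\log|D-t|\,d\mu(t)$, where $\mu$ is the semicircle law of radius $2\sqrt{\nu_2}$. The function $\ell$ is $C^1$, satisfies $\ell''\leq1/(2\nu_2)$, and
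\begin{equation}\label{eq:ell}
\ell(D)=\tfrac12\nu_2X^2-\log X,\quad\ell'(D)=X\qquad\text{for }D=X^{-1}+\nu_2X,\ \ 0<X<\nu_2^{-1/2}.
\end{equation}
Define
\[
\mathsf C=\begin{pmatrix}\nu_0&\nu_1\\\nu_1&\nu_1+\nu_2\end{pmatrix},\qquad\Sigma(E,D)=\frac{1-\log\nu_1}2+\ell(D)-\frac12(E,D)\mathsf C^{-1}(E,D)^T,
\]
and $(\Es,\Ds)=(\us,\cs)\mathsf C$. Since $\nu_2>\nu_1$, the function $\Sigma$ is strongly concave. By \eqref{eq:star}, $\Ds=\cs^{-1}+\nu_2\cs$. Hence $\nabla\Sigma(\Es,\Ds)=(-\us,0)$ and $\Sigma(\Es,\Ds)=-\psi(1)/2=0$. Therefore
\begin{equation}\label{eq:conc}
\Sigma(E,D)+\us(E-\Es)\leq-c\,d(E,D)^2,\qquad d(E,D):=|E-\Es|+|D-\Ds|.
\end{equation}

Let $\alpha=(\Ds-2\sqrt{\nu_2})/4>0$. A critical point $x$ is called
\begin{itemize}
\item a \emph{well} if $\|h\|<2K$ and $A_x\succ\alpha$;
\item \emph{good} if $\|h\|\leq K$, $A_x\succeq2\alpha$ and $d(E_x,D_x)\leq\delta$;
\item \emph{regular} if it is good and every other critical point $x'$ with $E_{x'}\geq\Es-\delta$ satisfies $|x\cdot x'|\leq\varepsilon$, apart from $x'=-x$ when $\nu$ is even.
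\end{itemize}
Let $\varphi_1(x)\in[0,1]$ be a fixed Lipschitz function of $(\|h\|,\lambda_{\min}(A_x),E_x,D_x)$ which equals $1$ at good points and is supported on wells with $d(E_x,D_x)<2\delta$. Let $\varphi_2(x,x')=\varphi_1(x)\varphi_1(x')\varphi(x\cdot x')$, where $\varphi$ is a Lipschitz cutoff between $[-\varepsilon,\varepsilon]$ and $[-2\varepsilon,2\varepsilon]$.

A critical point is \emph{exceptional} if it is not regular. A pair in the support of $\varphi_2$ is exceptional if one of its points is not good or if $|x\cdot x'|>\varepsilon$. Sums over $x_1,\dots,x_n$ run over critical points.

\begin{lem}\label{lem:KR}
For $n=1,2$,
\begin{equation}\label{eq:exc}
\E\sum_{(x_1,\dots,x_n)\ \rm exceptional}\ \prod_ie^{N\us(E_{x_i}-\Es)}\leq e^{-cN}.
\end{equation}
Uniformly for $(u,\lambda)$ near $(\us,0)$,
\begin{equation}\label{eq:KRmom}
\E\sum_{x_1,\dots,x_n}\varphi_n\prod_ie^{N(uE_{x_i}-\lambda)}(\det A_{x_i})^{-\lambda}=e^{nN\cK(u,\lambda)+O(N^{2/3})},
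\end{equation}
where $\cK(u,\lambda)=\max_{d(E,D)\leq\delta}\{\Sigma(E,D)+uE-\lambda(\ell(D)+1)\}$.
\end{lem}

For a well $x$, use the chart $\sigma_x(v)=\sqrt{1-v\cdot v}\,x+v$ of the complex sphere, where $v$ lies in the complexification of $x^\perp$. Let $\mathbb B$ be the real ball of radius $2$ in $x^\perp$, and define
\begin{equation}\label{eq:Zx}
Z_x(\beta,f)=\frac1{\operatorname{Vol}\Sp}\int_{\zeta^{1/2}A_x^{-1/2}\mathbb B}e^{N(\beta h+f)(\sigma_x(v))}\frac{dv}{\sqrt{1-v\cdot v}}.
\end{equation}
Here $dv$ is the holomorphic volume form. Write $Z_x(\beta)=Z_x(\beta,0)$, and let $\langle\cdot\rangle$ be the corresponding normalized complex average.

\begin{lem}\label{lem:well}
There is $\zeta_0>0$ such that the following holds for large $N$, every well $x$, $0<|\zeta|\leq\zeta_0$ and $\|f\|\leq1$.

{\rm(a)} With a deterministic $c_N=e^{-N/2+O(\log N)}$,
\begin{equation}\label{eq:L}
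Z_x(\beta,f)=c_N\,\zeta^{\frac{N-1}2}(\det A_x)^{-\frac12}\exp N\big(\beta E_x+f(x)+L_x(\zeta,f)\big).
\end{equation}
The function $L_x$ is holomorphic in $(\zeta,f)$, including at $\zeta=0$. It is real for real arguments, and $|L_x|\leq C|\zeta|$.

{\rm(b)} $|\langle f\rangle-f(x)|\leq C|\zeta|\|f\|$ and $|\langle f_1f_2\rangle-\langle f_1\rangle\langle f_2\rangle|\leq C\|f_1\|\|f_2\|/N$.

{\rm(c)} Let $x$ move with $J$. Up to errors of size $(N|\beta|)^Ce^{-cN}$,
\begin{gather*}
\partial_\beta\log Z_x=N\langle h\rangle,\qquad\nabla_J\log Z_x=\beta\sqrt N\langle\phi\rangle,\qquad\nabla_J\langle f\rangle=\beta\sqrt N\big(\langle f\phi\rangle-\langle f\rangle\langle\phi\rangle\big),\\
\beta\langle\nabla h\rangle=\big\langle(1-\tfrac1N+\beta\,\sigma\cdot\nabla h)\,\sigma\big\rangle.
\end{gather*}
\end{lem}

Let $\cX$ be the set of critical points with $E_x\geq\Es-\delta_1$. Fix a degree $p$ with $\gamma_p\neq0$.

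\begin{lem}\label{lem:dec}
Fix $\beta$ with $a\geq a_0$. W.h.p.\ all points of $\cX$ are regular, and
\begin{equation}\label{eq:dec}
\int_\Sp e^{N(\beta h+f)}d\sigma=\sum_{x\in\cX}Z_x(\beta,f)\big(1+O(e^{-cN})\big)+O\big(|\beta|^{-N/2}e^{N(a\Es-ca+C)}\big)
\end{equation}
simultaneously for all $f(\sigma)=s(y\cdot\sigma)^p$ with $y\in\Sp$, $s\in\C$ and $|s|\leq2^{-p}$.
\end{lem}

\subsection{Proof of Lemma \ref{lem:KR}}

For a non-negative rotation invariant functional $\Phi(x,h)$, the Kac--Rice formula \cite{AB} reads
\begin{equation}\label{eq:KR}
\E\sum_x\Phi(x,h)=e^{\frac N2(1-\log\nu_1)+O(\log N)}\,\E\big[|\det A_x|\,\Phi(x,h)\,\big|\,x\text{ is critical}\big].
\end{equation}
Under the conditioning, $(E_x,D_x)\sim\mathcal N(0,\mathsf C/N)$ and $A_x=D_x-G$, where $G$ is an independent GOE matrix with limiting spectrum $\mu$. We use three standard facts about $G$ \cite{AGZ}:
\begin{itemize}
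\item $\E\det(D-G)^2\leq e^{2N\ell(D)+o(N)}$;
\item $\P(\|G\|>2\sqrt{\nu_2}+\alpha)\leq e^{-cN}$;
\item a Lipschitz linear statistic is within $O(N^{2/3})$ of its value under $N\mu$, except with probability $e^{-cN^{4/3}}$.
\end{itemize}
For bounded $(E_x,D_x)$, a net argument also gives $\|h\|\leq K$ except with conditional probability $e^{-N}$. By \eqref{eq:conc} and the Cauchy--Schwarz inequality, the points which are not good contribute at most $e^{-cN}$ to \eqref{eq:exc}.

For $n=1$ it remains to show that, given $d(E_x,D_x)\leq\delta$, the point $x$ is good but not regular with probability at most $e^{-cN}$. Consider the band $\{\sigma:\sigma\cdot x=r\}$. The conditional mean of $h$ on it is $\us\nu(r)+\cs r\nu'(r)+O(\delta)$. Up to a random constant of variance $O(1/N)$, the centered field is a spherical model with mixture
\[
\xi(t)=\nu(r^2+(1-r^2)t)-\nu(r^2)-\nu_1^{-1}\nu'(r)^2(1-r^2)t.
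\]
By \cite{ChS,JT}, its limiting ground state energy is the infimum of
\[
\frac12\Big[\xi'(0)w(0)+\int_0^1\Big(\xi''w+\frac1w\Big)dt\Big]
\]
over positive, non-increasing, concave $w$. Choose
\[
(1-r^2)w(t)=\cs+\us\big(1-\max\{|r|,\,r^2+(1-r^2)t\}\big),
\]
and write $w_r=\cs+\us(1-|r|)$. Twice the limiting maximum of $h$ on the band is then at most $O(\delta)$ plus
\[
2\us\nu(r)+2\cs r\nu'(r)-\frac{\nu'(r)^2w_r}{\nu_1}+\frac{|r|-r^2}{w_r}+\Es-\us\nu(|r|)+\frac1\us\log\frac{w_r}\cs.
\]
The second and third terms sum to at most $(1-\kappa)r^2/w_r$. Moreover $\nu(r)\leq\nu(|r|)$, $w_r=(\us+\cs)(1-\kappa|r|)$ and $-\log(1-\kappa)=\us\Es$. So the display is at most $2\Es+\psi(|r|)/\us$.

A good point has no other critical point within a fixed distance, since its Hessian is gapped and the third derivatives are bounded. If $\nu$ is even, the same holds around $-x$. If it is not, the conditional mean of $h(-x)$ is at most $\Es-c$. On the remaining overlaps with $|r|\geq\varepsilon$ we have $\psi(|r|)\leq-c$ by \eqref{eq:S}. Borell's inequality and a finite net in $r$ now give \eqref{eq:exc} for $n=1$.

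For pairs, use the two-point Kac--Rice formula at overlap $r$, where $|r|\leq2\varepsilon$. Recall that $\nu(r)=O(r^3)$. The following facts are read off from the covariance.
\begin{itemize}
\item The volume of such pairs gives a factor $(1-r^2)^{(N-3)/2}$.
\item The joint density of the two gradients at zero is the product of the marginal densities times $e^{O(Nr^4+1)}$.
\item Given that both gradients vanish, $(E_x,D_x,E_{x'},D_{x'})$ is centered with covariance $\frac1N(\mathsf C\oplus\mathsf C+O(r^3))$.
\item Given also bounded values of these four variables, $G$ has a mean of norm $O(r)$, and its compression to $\{x,x'\}^\perp$ is still a GOE matrix.
\end{itemize}
Conditioning decreases covariances. By Anderson's inequality, the tail bounds for $\|G\|$ and $\|h\|$ therefore persist. By interlacing, the determinants at wells obey the same estimates as before. The exponential rate for pairs is thus
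\[
\Sigma(E,D)+\Sigma(E',D')+\tfrac12\log(1-r^2)+O(r^3),
\]
and its last two terms sum to at most $-r^2/4$. This proves \eqref{eq:exc} for $n=2$.

Finally, for a well we have $\det A_x=e^{N\ell(D_x)+O(N^{2/3})}$ outside a super-exponentially rare event. Near the maximizer defining $\cK$, and for $r$ near $0$, we have $\varphi_n=1$ with conditional probability tending to one. Laplace's method gives \eqref{eq:KRmom}.\qed

\subsection{Proof of Lemma \ref{lem:well}}

Let $W(v)=E_x-h(\sigma_x(v))=\frac12v\cdot A_xv+O(|v|^3)$. Substitute $v=\zeta^{1/2}A_x^{-1/2}g$ in \eqref{eq:Zx}. Apart from the explicit factors in \eqref{eq:L}, we obtain $\E[e^{NU(g)};|g|\leq2]$, where $g\sim\mathcal N(0,I/N)$ and
\[
U=-\beta\big(W(v)-\tfrac12v\cdot A_xv\big)+f(\sigma_x(v))-f(x)-\tfrac1{2N}\log(1-v\cdot v).
\]
The function $U$ is holomorphic in $(\zeta^{1/2},f,g)$, and $|U|\leq C|\zeta|^{1/2}$ for complex $|g|\leq200$. By Lemma \ref{lem:free}, the expectation has a holomorphic logarithm bounded by $CN$. The symmetry $g\mapsto-g$ makes it even in $\zeta^{1/2}$. We absorb its value at $\zeta=0$ into $c_N$, and the Schwarz lemma gives (a).

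Part (b) follows from Cauchy's estimates in $f$.

The integrand of \eqref{eq:Zx} is a holomorphic form of top degree. By Stokes' theorem, the motion of the contour with $J$ or $\beta$ produces only a boundary term. The same is true of integration by parts on the complex sphere, which gives the last identity in (c). The boundary is $\{|g|=2\}$, where the Gaussian weight is $e^{-cN}$ and $|U|\leq C\zeta_0^{1/2}$. Its velocity is polynomially bounded, because $A_x\succ\alpha$. This proves (c).\qed

\subsection{Proof of Lemma \ref{lem:dec}}

Regularity of all points of $\cX$ follows from \eqref{eq:exc} and Markov's inequality, as $\delta_1$ is small. For $x\in\cX$, consider the real cap $\{\sigma_x(v):|A_x^{1/2}v|\leq s_0\}$. These caps are disjoint, so there are at most $C^N$ of them. On their boundaries $h<\Es-\delta_1$. Every component of $\{h\geq\Es-\delta_1\}$ contains a point of $\cX$, hence $h<\Es-\delta_1$ outside the caps.

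In a cap write $v=zA_x^{-1/2}\mathbf n$, with $\mathbf n$ a unit vector. Deform $z\in[0,s_0]$ into the ray from $0$ to $s_0e^{-i\theta/2}$, followed by the circular arc back to $s_0$. As a function of $z$, $W=\frac12z^2+O(z^3)$ is real on the real axis. So for $z=te^{-i\vartheta}$ with $0\leq\vartheta\leq\pi/4$,
\begin{equation}\label{eq:W}
\Re W\geq\tfrac12t^2\cos2\vartheta-Ct^3,\qquad-\Im W\geq\tfrac14t^2\sin2\vartheta.
\end{equation}

The part $t\leq2|\zeta|^{1/2}$ of the ray gives $Z_x(\beta,f)$. On the rest of the ray $\Re\beta W\geq0.45|\beta|t^2$, so it contributes $O(e^{-cN})|Z_x(\beta,f)|$ by a Gaussian tail bound and \eqref{eq:L}. On the arc, \eqref{eq:W} and $a\cos2\vartheta+b\sin2\vartheta\geq a$ give $\Re\beta W\geq as_0^2/8$. The arcs and the complement of the caps therefore contribute at most $e^{N(a\Es-ca+C)}$. This proves \eqref{eq:dec} when $|\beta|\leq a^4$.

Now let $|\beta|>a^4$. To gain the factor $|\beta|^{-N/2}$ we use an analytic cutoff. Put $E_1=\Es-\delta_1/2$, and let $\Theta(E)$ be the probability that a $\mathcal N(E,N^{-1}b^{-1/2})$ variable is less than $E_1$. The function $\Theta$ is entire, and
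\[
|\Theta(E+it)|\leq\Theta(E)e^{N\sqrt b\,t^2/2}.
\]
The same bound holds for $1-\Theta$. Hence $\Upsilon(z)=\Theta(z)e^{N\beta z}$ satisfies
\begin{equation}\label{eq:Ups}
|\Upsilon(E+it)|\leq e^{N(aE_1+1-bt/2)},\qquad0\leq t\leq\sqrt b.
\end{equation}

Treat the integral with the factor $1-\Theta(h)$ by the same deformation. Outside the caps, and on the arcs, the integrand is at most $e^{N(a\Es+C-c\sqrt b)}$. Indeed, by \eqref{eq:W}, at each such point $\Im h\geq0$, and either $\Re h\leq\Es-\delta_1$ or $\Im h\geq c$. On the rays, the term $1$ gives the sum in \eqref{eq:dec}. The term $\Theta(h)$ gives at most $C^Nb^{-N/2}e^{NaE_1}$, by \eqref{eq:Ups} and $\Im h\geq ct^2$.

There remains $\int_\Sp\Upsilon(h)e^{Nf}d\sigma$. Uniformly in $f$, its modulus is at most $\sum_j\frac{N^j}{j!}|I_{pj}|$, where $I_k=\int\Upsilon(h)\sigma^{\otimes k}d\sigma$. For every $k$,
\[
\E|I_k|^2\leq\iint\big|\E\,\Upsilon(h(\sigma))\overline{\Upsilon(h(\sigma'))}\big|\,d\sigma d\sigma'.
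\]
At overlap $r$, the variable $\frac12(h(\sigma)-h(\sigma'))$ is independent of $h(\sigma)+h(\sigma')$. Its variance is $v_r/2N$, where $v_r=\nu_0-\nu(r)\geq\nu_0(1-r^2)$. Shift it by $it$, with $t=\min\{bv_r/2,\sqrt b\}$. By \eqref{eq:Ups}, the inner expectation is at most $e^{2N(aE_1+1)-Nbt/2}$.

The density of $r$ is at most $C\sqrt N(1-r^2)^{(N-3)/2}$. Integrating gives $\E|I_k|^2\leq C^Nb^{-N}e^{2NaE_1}$. Markov's inequality completes the proof.\qed

\section{The basic equations for the overlaps}

In this section $a\geq a_0$, and $u=2\lambda a$ satisfies $|u-\us|\leq\delta_1$. For $n=1,2$ define
\[
\cZ_n(\beta,\lambda)=\E\sum_{x_1,\dots,x_n}\varphi_n\prod_i|Z_{x_i}(\beta)|^{2\lambda}.
\]
Let $\E_n$ be the expectation obtained by normalizing this weighted sum.

\begin{prop}\label{prop:mom}
For fixed $\beta$, uniformly in $\lambda$,
\[
\tfrac1N\log\cZ_n(\beta,\lambda)=2n\lambda\,\cP(\beta,\lambda)+O(N^{-c}),\qquad n=1,2.
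\]
\end{prop}

Each well carries two conjugate states, one at $\beta$ and one at $\bar\beta$. Label those of $x_1$ by $i=1,2$ and those of $x_2$ by $i=3,4$. Write $\beta_i$ and $\langle\cdot\rangle_i$ for their inverse-temperatures and averages, and set
\[
m_i=\langle\sigma\rangle_i,\qquad q_{ij}=m_i\cdot m_j,\qquad\chi_i=\beta_i(1-q_{ii}).
\]
The basic equations are
\begin{equation}\label{eq:basic}
q_{ij}=\chi_iM_{ij},\qquad M_{ij}:=\chi_j\nu'(q_{ij})+\lambda\sum_{l=1}^{2n}\beta_l\,\nu'(q_{il})\,q_{lj}.
\end{equation}
For $n=1$ the unknowns are $q=q_{11}=\bar q_{22}$ and $\rho=q_{12}$. The proposition rests on the next two lemmas.

\begin{lem}\label{lem:crit}
{\rm(a)} In the set \eqref{eq:B}, the critical points of $\cP$ are the solutions of \eqref{eq:basic} with $n=1$. There is exactly one. A point of \eqref{eq:B} which solves the equations up to an error $\Xi$ lies within $|\beta|^C\Xi$ of it.

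{\rm(b)} With $\eta=1/a$,
\[
\cP(\beta,\lambda)+\tfrac12\log|\beta|=aR(\eta,\theta,u),
\]
where $R$ is real-analytic on $[0,1/a_0]\times[-\frac\pi2,\frac\pi2]\times[\us-\delta_1,\us+\delta_1]$. Moreover,
\begin{equation}\label{eq:RK}
uR(0,\theta,u)=\cK(u,0),\qquad uR(\eta,\tfrac\pi2,u)=\cK(u,u\eta/2).
\end{equation}

{\rm(c)} The minimum $R_\star(\eta,\theta)=\min_uR(\eta,\theta,u)$ is real-analytic. It is attained at a unique interior point, which tends to $\us$ as $\eta\to0$. Also $R_\star(0,\theta)=\Es$.
\end{lem}

For random variables, write $X\approx X'$ if $\E_n|X-X'|^2\leq|\beta|^C/N$.

\begin{lem}\label{lem:eq}
For $0\leq b\leq N$, we have $q_{ij}\approx\chi_iM_{ij}$ and
\begin{equation}\label{eq:energy}
\langle h\rangle_i\approx\beta_i(\nu_0-\nu(q_{ii}))+\lambda\sum_l\beta_l\nu(q_{il}).
\end{equation}
\end{lem}

\subsection{Proof of Lemma \ref{lem:crit}}

Let $\mathbf q=(q_{ij})_{i,j\leq2}$, $\mathbf S=\operatorname{diag}(1-q,1-\bar q)$ and $\mathbf X=(\beta_i\beta_j\nu'(q_{ij}))$. Differentiating \eqref{eq:P} gives $\lambda\mathbf X=\mathbf S^{-1}-(\mathbf S+\lambda\mathbf q)^{-1}$. This is the equation $\mathbf S\mathbf X(\mathbf S+\lambda\mathbf q)=\mathbf q$, which is \eqref{eq:basic}.

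Put $\tau=|\zeta|=\eta\cos\theta$ and introduce real coordinates by
\[
\chi:=\beta(1-q)=X+i\tau Y,\qquad\rho^2=|q|^2+\tau^2T.
\]
The set \eqref{eq:B} becomes the fixed box $|X-\cs|\leq\cs/2$, $|Y|,|T|\leq B$. Let $\omega(t)=\nu'(t)/t$. Divide the equation for $q_{11}$ by $q\chi$ and that for $q_{12}$ by $\rho\chi$, and subtract. This gives the first relation below, and substituting it back gives the second:
\[
\bar\chi-\frac{\omega(q)}{\omega(\rho)}\chi=\frac{\lambda T\zeta}q,\qquad|\beta|^2\omega(\rho)\big(|1-(1-\lambda)q|^2-\lambda^2\rho^2\big)=1.
\]
Since $\Im q=O(\tau)$ and $\rho-\Re q=O(\tau^2)$, we may write $\omega(q)/\omega(\rho)=1+i\tau\Omega_1+\tau^2\Omega_2$, with $\Omega_1,\Omega_2$ real and analytic in $(\tau,\theta,X,Y,T)$. Using $\lambda\Re\zeta=u\tau^2/2$, the two relations become
\begin{equation}\label{eq:sys}
\begin{aligned}
\omega(\rho)\big[(1-2\lambda)|\chi|^2+uX+2\lambda Y\sin\theta-\lambda^2T\big]&=1,\\
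2Y+\Omega_1X+\tau^2\Omega_2Y+\lambda T\Im(e^{-i\theta}/q)&=0,\\
\Omega_2X-\Omega_1Y+T(\tfrac u2-\lambda X)/|q|^2&=0.
\end{aligned}
\end{equation}
With $\lambda=u\eta/2$, this system is analytic up to $\eta=0$ and $\theta=\pm\pi/2$.

Let $\omega_1=\nu_2/\nu_1-1$. At $\eta=0$ we have $\Omega_1=\omega_1X\sin\theta$, and $\Omega_2+\frac12\omega_1T$ depends only on $(X,\theta)$. The system is then triangular. The first equation is $\nu_1X(X+u)=1$, the second determines $Y$, and the third is linear in $T$ with coefficient $\frac12(u-\omega_1X)$. By \eqref{eq:star} and \eqref{eq:S},
\[
\us-\omega_1\cs=\frac{1-\nu_2\cs^2}{\nu_1\cs}>0.
\]
So there is exactly one solution in the box, and it is non-degenerate. By compactness and the implicit function theorem, this persists for small $\eta$, with analytic dependence and Lipschitz stability. The passage from \eqref{eq:basic} to \eqref{eq:sys} multiplies errors by at most $|\beta|^C$. This proves (a).

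For (b), use the expansions
\begin{align*}
\beta^2\nu(q)&=\beta^2\nu_0-\nu_1\beta\chi+\tfrac12\nu_2\chi^2+O(\tau),\\
|\beta|^2\nu(\rho)&=|\beta|^2\nu_0+\tfrac12\nu_1\big(|\chi|^2+T-2\Re\bar\beta\chi\big)+O(\cos^2\theta),
\end{align*}
whose remainders are analytic. Note that $\Re\beta\chi=aX-Y\sin\theta$ and $\Re\bar\beta\chi=aX+Y\sin\theta$. At the solution we obtain
\begin{align*}
uR={}&\tfrac12u^2\nu_0+(\tfrac12-\lambda)u\nu_1X+\tfrac\lambda2\big[\lambda\nu_1-(1-\lambda)\nu_2\big]X^2+\tfrac\lambda2\nu_1(\lambda T-2Y\sin\theta)\\
&-(1-\lambda)\log X-\tfrac12\log\nu_1+O(\tau),
\end{align*}
again with an analytic remainder. So $R$ is analytic, and it does not depend on $\theta$ when $\eta=0$.

At $\theta=\pi/2$ we have $\tau=0$, and \eqref{eq:sys} gives
\[
\lambda T-2Y=\omega_1X^2,\qquad u\nu_1X+\big[(1-\lambda)\nu_1-\lambda\nu_2\big]X^2=1.
\]
By \eqref{eq:ell}, the second identity says that $(E,D)=(u,(1-\lambda)X)\mathsf C$ is the maximizer defining $\cK(u,\lambda)$. Substitution shows that $uR$ and $\cK$ both equal
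\[
\tfrac12-\lambda-\tfrac12\log\nu_1-(1-\lambda)\log X+\tfrac12u^2\nu_0+\tfrac12(1-\lambda)\big[\lambda\nu_2-(1-\lambda)\nu_1\big]X^2.
\]
This proves \eqref{eq:RK}.

At $u=\us$, the function $\cK(u,0)$ has value $\us\Es$, derivative $\Es$ and a positive second derivative. Hence $\cK(u,0)/u$ has a non-degenerate minimum $\Es$ there, and (c) follows.\qed

\subsection{Proof of Lemma \ref{lem:eq}}

By \eqref{eq:L}, every well satisfies
\[
|Z_x|^{2\lambda}=|\beta|^{-\lambda(N-1)}e^{N(\us E_x+O(\delta_1+1/a))}.
\]
Lemma \ref{lem:KR} therefore gives
\begin{equation}\label{eq:apriori}
\E\sum_{\text{exceptional, in }\operatorname{supp}\varphi_n}\ \prod_i|Z_{x_i}|^{2\lambda}\leq e^{-cN}\cZ_n.
\end{equation}

Wells depend smoothly on $J$, and $\varphi_n$ vanishes before they degenerate. We may thus integrate by parts in $J$ inside the sum defining $\E_n$. Terms containing $\nabla_J\varphi_n$ are exponentially small by \eqref{eq:apriori}. For the vector fields $\Psi$ and functions $Q$ used below, Lemma \ref{lem:well}(c) gives, up to exponentially small errors,
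\begin{equation}\label{eq:ibp}
\E_n\Big[Q\Big(\frac{J\cdot\Psi-\operatorname{div}_J\Psi}{\sqrt N}-\lambda\sum_l\beta_l\,\Psi\cdot\langle\phi\rangle_l\Big)\Big]=\frac1{\sqrt N}\,\E_n[\Psi\cdot\nabla_JQ].
\end{equation}

Take $\Psi$ to be $\langle\phi\rangle_i$, $\langle\sigma\cdot\nabla\phi\rangle_i$ or $\langle m_j\cdot\nabla\phi\rangle_i$. Each has bounded norm. Its divergence and its products with $\langle\phi\rangle_l$ are averages of polynomials in the overlaps of independent copies of $\sigma$. The self-overlaps equal $1$. By Lemma \ref{lem:well}(b), applied to one copy at a time, each other overlap may be replaced by the corresponding $q_{ij}$ at a cost $O(1/N)$.

After this replacement, choose $Q$ to be the complex conjugate of the bracket in \eqref{eq:ibp}. Lemma \ref{lem:well} gives $|\nabla_JQ|\leq|\beta|^CN^{-1/2}$, so the bracket is $\approx0$. The first choice of $\Psi$ yields \eqref{eq:energy}. The other two yield
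\begin{align*}
\langle\sigma\cdot\nabla h\rangle_i&\approx\beta_i(\nu_1-\nu'(q_{ii}))+M_{ii},\\
m_j\cdot\langle\nabla h\rangle_i&\approx\beta_i(\nu_1-\nu'(q_{ii}))\,q_{ij}+M_{ij}.
\end{align*}
In the second line, the term $\chi_j\nu'(q_{ij})$ of $M_{ij}$ comes from differentiating $m_j$.

Contract the last identity of Lemma \ref{lem:well}(c) with $m_j$ and insert these two relations. We get
\[
\beta_iM_{ij}\approx(1+\beta_iM_{ii})\,q_{ij}.
\]
For $j=i$ this reads $\chi_iM_{ii}\approx q_{ii}$. Multiplying the general relation by $1-q_{ii}$ then gives $\chi_iM_{ij}\approx q_{ij}$.\qed

\subsection{Proof of Proposition \ref{prop:mom}}

Let $\Xi=\max_{i,j}|q_{ij}-\chi_iM_{ij}|$. We claim that on the support of $\varphi_n$ the following two statements hold.
\begin{itemize}
\item The cross overlaps $\mathbf c=(q_{ij})_{i\leq2<j}$ are at most $|\beta|^C\Xi$ in modulus.
\item The pair $(q,\rho)$ of each well is within $|\beta|^C\Xi$ of the critical point of $\cP$.
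\end{itemize}
Overlaps are bounded, so we may assume that $\Xi$ is less than a large negative power of $|\beta|$.

By Lemma \ref{lem:well}, $m=x+O(|\zeta|)$ is holomorphic in $\zeta$. So $\chi=\chi^0+O(|\zeta|)$, with $\chi^0$ real and bounded. Also $\chi^0\geq0$, since for $\zeta>0$ the state is a probability measure on $\Sp$. Finally,
\[
0\leq\rho^2-|q|^2\leq4|\Re m|^2|\Im m|^2\leq C|\zeta|^2.
\]
Thus the last two conditions of \eqref{eq:B} hold.

To obtain bounds uniform in $b$ we use a weighted norm. Identify the two labels of a well with a sign $\epsilon=\pm1$. Expand a function of several labels as $f=\sum_S\hat f(S)\prod_{k\in S}\epsilon_k$, and let
\[
|f|_*=\sum_S\big(|\beta|/\sqrt a\big)^{|S|}\,|\hat f(S)|.
\]
This norm is submultiplicative, and it does not increase when labels are identified. In it, $m_i-x$ and $\chi_i-\chi^0$ are $O(a^{-1/2})$. Hence $|\mathbf c|_*\leq3\varepsilon$. Summation over the labels of one well acts as
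\[
\lambda\sum_l\beta_lf_l=u\hat f(\emptyset)+2i\lambda b\,\hat f(\{l\})=u\hat f(\emptyset)+O(a^{-1/2}|f|_*).
\]

The diagonal equations in \eqref{eq:basic} now give $\nu_1\chi^0(\chi^0+u)=1+O(\varepsilon+a^{-1/2})$. As $\chi^0\geq0$, it is close to $\cs$, which is the first condition of \eqref{eq:B}.

In the equations for $\mathbf c$, the sum over $l\leq2$ is linear in $\mathbf c$, with norm close to $\cs\us\nu_1=\kappa$. All other terms contain $\nu'(\mathbf c)$, which is $O(|\mathbf c|_*^2)$. Therefore
\[
|\mathbf c|_*\leq\big(\kappa+O(\varepsilon+\delta_1+a^{-1/2})\big)|\mathbf c|_*+|\beta|^C\Xi.
\]
Since $\kappa<1$, the first statement follows. Each well then solves the equations for $n=1$ up to $|\beta|^C\Xi$, and Lemma \ref{lem:crit}(a) gives the second.

At the critical point, differentiation of \eqref{eq:P} gives
\[
\partial_b\cP(\beta,\lambda)=-\Im\big[\beta\nu_0-(1-\lambda)\beta\nu(q)+\lambda\bar\beta\nu(\rho)\big].
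\]
Combining the claim with Lemmas \ref{lem:well}(c) and \ref{lem:eq}, we find for $b\leq N$ that
\begin{equation}\label{eq:db}
\partial_b\Big(\frac1N\log\cZ_n-2n\lambda\cP(\beta,\lambda)\Big)=O\big(|\beta|^CN^{-1/2}\big).
\end{equation}
Take $b_N=N^{c_1}$ with $c_1$ small. At $b=b_N$, both terms in the bracket equal
\[
n\cK(u,\lambda)-n\lambda\log|\beta|+O(N^{-c}).
\]
For the first this follows from \eqref{eq:L} and \eqref{eq:KRmom}, and for the second from \eqref{eq:RK}. Integrate \eqref{eq:db} from $b_N$ down to $b$.\qed

\section{Proof of Theorem \ref{thm:1}}

Fix $\beta$, let $\lambda$ be the minimizer defining $F=F(\beta)$, and note that $2\lambda<1$. By Lemma \ref{lem:crit}, $F=a\Es-\frac12\log|\beta|+O(1)$. So the last term of \eqref{eq:dec} is at most $e^{N(F-1)}$. We first show that, for some $c>0$, w.h.p.
\begin{equation}\label{eq:max}
e^{NF-N^{1-2c}}\leq\max_{x\in\cX}|Z_x(\beta)|\leq\sum_{x\in\cX}|Z_x(\beta)|\leq e^{NF+N^{1-2c}}.
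\end{equation}

When all points of $\cX$ are regular, the sum is at most $(\sum_x\varphi_1|Z_x|^{2\lambda})^{1/2\lambda}$. The upper bound follows from Proposition \ref{prop:mom} and Markov's inequality.

For the lower bound, note that $\partial_\lambda(\lambda\cP)=F$ at the minimizer. Apply the proposition at $\lambda\pm N^{-c'}$, with $c'$ small, and use the exponential Chebyshev inequality. Under $\E_1$, with probability tending to one,
\[
\big|\log|Z_x|-NF\big|\leq N^{1-c''}
\]
for a small $c''>0$. By \eqref{eq:apriori}, $x$ is also regular with probability tending to one.

Let $\mathcal M$ count the regular points which satisfy this bound. Then $\E\mathcal M\geq e^{-CN^{1-c''}}$. Two regular points with $x'\neq\pm x$ have $\varphi_2(x,x')=1$. The proposition, with $n=1$ and $n=2$, therefore gives $\E\mathcal M^2\leq e^{CN^{1-c''}}$. Hence
\[
\P(\mathcal M\geq1)\geq e^{-CN^{1-c''}}.
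\]

By Gaussian isoperimetry, w.h.p.\ $J$ is within distance $CN^{(1-c'')/2}$ of a disorder with $\mathcal M\geq1$. Along the segment between the two, $h$ changes by $o(1)$ in norm. So the regular point continues as a well $x$. By Lemma \ref{lem:well}(c), $\log|Z_x|$ changes by $O(N^{1-c''/2})$. Comparison with \eqref{eq:L} gives $E_x\geq\Es-C/a$, so $x\in\cX$. This proves \eqref{eq:max}.

The upper bound on $|Z_N(\beta)|$ follows from \eqref{eq:dec} and \eqref{eq:max}. For the lower bound we must exclude cancellation. Let $y\in\cX$ attain the maximum in \eqref{eq:max}, put $t=N^{-c}$, and define the entire function
\[
\Gamma(s)=\int_\Sp e^{N(\beta h+f_s)}d\sigma,\qquad f_s(\sigma)=s(y\cdot\sigma)^p.
\]
By Lemma \ref{lem:well},
\[
Z_x(\beta,f_s)=Z_x(\beta)\exp\big(Ns[(y\cdot x)^p+O(|\zeta|)]\big).
\]
At $s=t$, the modulus of the term $x=y$ is multiplied by at least $e^{0.9tN}$. If $\nu$ is even, the term $x=-y$ is equal to it. By regularity, all other terms are multiplied by at most $e^{0.1tN}$. So \eqref{eq:dec} and \eqref{eq:max} give
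\[
|\Gamma(t)|\geq e^{NF},\qquad\sup_{|s|\leq2t}|\Gamma(s)|\leq e^{NF+4tN}.
\]

By Cauchy's estimates, the Taylor terms of order $k>10tN$ contribute less than $\frac12e^{NF}$ at $s=t$. Hence $|\Gamma^{(k)}(0)|\geq e^{NF}/N$ for some $k\leq10tN$.

The perturbation $f_s$ is a shift of $J$ by $s\sqrt N(\beta\gamma_p)^{-1}y^{\otimes p}$. So $|\Gamma^{(k)}(0)|\leq(C\sqrt N)^k|\nabla_J^kZ_N(\beta)|$. Lemma \ref{lem:anti} now yields, w.h.p.,
\[
|Z_N(\beta)|\geq e^{NF-CtN\log N}.
\]
This proves the first assertion.

The functions $\frac1N\log|Z_N|$ are subharmonic. On the event $\{\|h\|\leq K\}$ they are bounded above on compact sets, uniformly in $N$. By Fubini's theorem they converge to $F$ locally in measure, in probability. Such a sequence is precompact in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}, so it converges in $L^1_{\rm loc}$ in probability. Taking Laplacians gives the convergence of the zeros.\qed

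\section{Proof of Theorem \ref{thm:2}}

By Lemma \ref{lem:crit}, $F=aR_\star(\eta,\theta)-\frac12\log|\beta|$ is real-analytic. We expand $R_\star$ to second order in $\eta$.

Consider first $\theta=\pi/2$. By \eqref{eq:RK}, with $u$ as a Lagrange multiplier, $R_\star(\eta,\frac\pi2)$ is the maximum of $E-\frac\eta2(\ell(D)+1)$ on the curve $\Sigma=0$ near $(\Es,\Ds)$. This curve is a graph $E(D)$ with $E'(\Ds)=0$. From \eqref{eq:ell} and $(\mathsf C^{-1})_{22}=1/V$,
\[
E''(\Ds)=-\frac1\us\Big(\frac1V+\frac{\cs^2}{1-\nu_2\cs^2}\Big).
\]
Since $\ell'(\Ds)=\cs$, we obtain
\begin{equation}\label{eq:exp}
R_\star(\eta,\tfrac\pi2)=\Es-\tfrac\eta2(\ell(\Ds)+1)+c_\nu\eta^2+O(\eta^3).
\end{equation}

Next we compare a general $\theta$ with $\pi/2$. Let $\E_\infty$ be the expectation obtained by normalizing the sum \eqref{eq:KRmom} with $n=1$. By Proposition \ref{prop:mom} and \eqref{eq:L},
\begin{equation}\label{eq:diff}
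uR(\eta,\theta,u)-uR(\eta,\tfrac\pi2,u)=\lim_{N\to\infty}\frac1N\log\E_\infty e^{Nu\eta\Re L_x(\zeta,0)}.
\end{equation}
The number $L_x'=\partial_\zeta L_x(0,0)$ is real and bounded, and $\Re L_x(\zeta,0)=\eta\cos^2\theta\,L_x'+O(\eta^2)$.

We claim that $L'_x$ concentrates. Fix $x$. The set of $J$ for which $x$ is a well is convex. On it, $L_x(\zeta,0)$ is $CN^{-1/2}$-Lipschitz for $|\zeta|=\zeta_0$, by \eqref{eq:L} and Lemma \ref{lem:well}(c). By Cauchy's formula, so is $L_x'$. Extend it to a bounded Lipschitz function of all $J$.

Given that $x$ is critical with values $(E,D)$, the vector $J$ is standard Gaussian on an affine subspace. This subspace moves by $O(\sqrt N\,d(E,D))$ with $(E,D)$. Gaussian concentration, \eqref{eq:conc} and \eqref{eq:KR} thus give a bounded sequence $t_N$, independent of $\beta$, such that for every $s>0$,
\[
\E\sum_x\varphi_1(x)\,e^{N\us(E_x-\Es)}\mathbf 1\{|L_x'-t_N|>s\}\leq e^{-c(s)N}.
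\]
The same exponential bound then holds under $\E_\infty$, once $(\eta,u)$ is close enough to $(0,\us)$.

Let $t_\star$ be a limit point of $t_N$. It follows that \eqref{eq:diff} equals $u\eta^2(t_\star\cos^2\theta+o(1))$ as $(\eta,u)\to(0,\us)$. By \eqref{eq:exp}, the coefficient of $\eta^2$ in $R_\star$ is $c_\nu+t_\star\cos^2\theta$, and the lower coefficients do not depend on $\theta$. Since $\eta\cos^2\theta=\Re(1/\beta)$,
\[
F(\beta)=\Re\Big[\beta\Es-\frac12\log\beta-\frac{\ell(\Ds)+1}2+\frac{t_\star}\beta\Big]+\frac{c_\nu}a+\eta^2R_3(\eta,\theta),
\]
with $R_3$ analytic on the closed rectangle.

The bracket is harmonic. The derivatives of $\theta$ of order $j$ are $O(a^{-j})$, so the last term has Laplacian $O(a^{-4})$. Thus $\Delta F=2c_\nu a^{-3}+O(a^{-4})$, which is positive for $a_0$ large.\qed

\section*{Appendix: two analytic lemmas}

\begin{lem}\label{lem:free}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $g\sim\mathcal N(0,I_{N-1}/N)$. Let $U$ be holomorphic on the complex ball of radius $200$, with $U(0)=0$ and $|U|\leq\epsilon_0$. Then, for $N$ larger than an absolute constant,
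\[
\E\big[e^{NU(g)};|g|\leq2\big]=e^{NL(U)},
\]
where $L$ is holomorphic in $U$ and $|L|\leq1$.
\end{lem}

\begin{proof}
Let $U_d$ be the homogeneous part of $U$ of degree $d$. By Cauchy's estimates and polarization, its multilinear form has norm $|U_d|\leq\epsilon_0(e/200)^d$. Define formal power series by
\[
\E e^{NU(tg)}=\sum_j\mu_jt^j=\exp\Big(N\sum_{j\geq1}l_jt^j\Big).
\]
Then $Nl_j=\sum_k\frac{N^k}{k!}\sum_{d_1+\dots+d_k=j}\operatorname{cum}(U_{d_1}(g),\dots,U_{d_k}(g))$.

The tree formula \cite{BK,AR} writes this cumulant as a sum over trees $\mathcal T$ on $\{1,\dots,k\}$ of averages of
\[
\prod_{\{i,i'\}\in\mathcal T}\big(N^{-1}\nabla_i\cdot\nabla_{i'}\big)\prod_iU_{d_i}(g_i),
\]
where each $g_i$ has the law of $g$. Removing leaves one at a time shows that a contraction of tensors along a tree is at most the product of their multilinear norms. For $k\geq2$, there are $(k-2)!/\prod_i(e_i-1)!$ trees with degrees $e_i$. We also have
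\[
\sum_{r\geq1}\frac{d!}{(d-r)!\,(r-1)!}\leq4^d,\qquad\E|g|^{j}\leq2^j\quad(j\leq N).
\]
By H\"older's inequality, the cumulant is at most $N^{1-k}k!\,8^j\prod_i|U_{d_i}|$ in modulus. There are fewer than $2^j$ compositions of $j$, so $|l_j|\leq\epsilon_04^{-j}$ for $j\leq N$.

Now compare the functions $\E[e^{NU(tg)};|g|\leq2]$ and $\exp(N\sum_{j\leq N}l_jt^j)$. Both are bounded by $e^{\epsilon_0N}$ on $|t|\leq2$. For $j\leq N$, the $j$-th Taylor coefficient of the second is $\mu_j$. By homogeneity, that of the first is $\mu_j\,\P(\chi^2_{N-1+j}\leq4N)=\mu_j(1+O(e^{-cN}))$, with $c$ absolute. At $t=1$ the two functions therefore differ by $O(e^{(\epsilon_0-c)N})$. The second has modulus at least $e^{-\epsilon_0N}$ there. Choose $\epsilon_0<c/3$.
\end{proof}

\begin{lem}\label{lem:anti}
For fixed $\beta$, w.h.p.
\[
|\nabla_J^kZ_N(\beta)|\leq N^{Ck}\big(|Z_N(\beta)|+e^{-N^2}\big)\qquad\text{for all }k\leq N,
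\]
where $|\cdot|$ is the Euclidean norm.
\end{lem}

\begin{proof}
Let $\tilde Z=\sum_{j\leq N^3}\frac{\beta^j}{j!}\int H_N^j\,d\sigma$. On $\{\|h\|\leq K\}$, the derivatives of $Z_N-\tilde Z$ of order at most $N$ have norm less than $e^{-N^3}$. So it suffices to treat $\tilde Z$.

For a polynomial $Q$ of degree at most $N^3$ in one variable, $|Q'|>\Lambda|Q|$ is possible only within $N^3/\Lambda$ of a root. This set has Gaussian measure at most $N^6/\Lambda$.

Let $\mathbf Q$ be a vector-valued polynomial, and let $Q$ be its product with an independent standard complex Gaussian vector. Wherever $|\mathbf Q'|>\Lambda|\mathbf Q|$, symmetry gives $|Q'|>\Lambda|Q|$ with probability at least $\frac12$. Hence $\{|\mathbf Q'|>\Lambda|\mathbf Q|\}$ has measure at most $2N^6/\Lambda$.

Apply this with $\Lambda=N^{P+8}$ to $\mathbf Q=\nabla_J^k\tilde Z$, for each $k<N$ and each of the $O(N^P)$ coordinates of $J$. By a union bound, w.h.p.\ $|\nabla_J^{k+1}\tilde Z|\leq N^C|\nabla_J^k\tilde Z|$ for all $k<N$.
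\end{proof}

\end{document}
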